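\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hscale=0.7,centering]{geometry}
\numberwithin{equation}{section}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{Optimal power for testing spatial pairwise independence from short time courses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tests built from pairs of regions are aimed at \textit{pairwise} independence, but are usually calibrated under \textit{mutual} independence. We find the best power of a possibly randomized test that has level $\alpha$ under every pairwise independent law, when $R$ regions are observed at $T\ge2$ i.i.d.\ time points. For fixed $T$ and a stationary, polynomially mixing field on a growing box, the best power tends to $\min\{1,\alpha\Lambda^T\}$. Here $1/\Lambda$ is the largest weight with which the field can be a mixture component of a stationary pairwise independent field with the same marginal. A single test achieves $\min\{1,\alpha\Lambda^{T-1}\}$ against all such fields, and in general this loss of one time point is unavoidable. For the Gaussian SAR and SMA models on a line of regions, with $0\le\theta\le\theta_0<1$ and $R/T\to\infty$, the best power is $\min\{1,\alpha(R/T)^{T\theta}\}+o(1)$. The smallest detectable $\theta$ is then of order $1/(T\log(R/T))$ rather than $1/\sqrt{RT}$. For any Gaussian vector with a well-conditioned correlation matrix, a semidefinite program gives the required number of time points up to a squared logarithm.
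\end{abstract}

\noindent \textbf{Keywords:} Pairwise independence, power envelope, spatial association, join count statistic, spatial autoregressive model, spatial moving average model.\vskip5pt

\noindent \textbf{AMS Subject classification}: Primary 62G10; Secondary 62H11, 62H15, 62M30, 60G60.

\section{Introduction}
\textit{Spatial dependence} is most often assessed two regions at a time. The join counts of Moran (1948), the index of Moran (1950) and the ratio of Geary (1954) are all weighted sums over pairs. With one observation per region they cannot separate dependence from differences between the marginal laws. Kappara, Bose and Bhattacharjee (2023) proposed to use a short time course in each region. Their measure $S_B$ averages the correlation of Bergsma (2006) over pairs of regions, and their stated aim is a test of \textit{spatial pairwise independence}.

Statistics built from pairs are also standard in high dimensions; see Schott (2005), Leung and Drton (2018), Yao, Zhang and Shao (2018) and Drton, Han and Shi (2020). The null laws in these papers are derived under mutual independence. So are the optimality results of Cai and Ma (2013) and Hansen, Ploberger and Tong (2026). Under that null, a large number of regions makes up for a small number of time points. Limit theorems can however fail under pairwise independence (Janson, 1988). A Bonferroni combination of bivariate tests stays valid, but it needs one pair to stand out. We ask how much evidence against pairwise independence can be pooled across regions, by any method.

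The closest work that we know of is in computer science. Alon, Goldreich and Mansour (2003), Alon et al.\ (2007), Rubinfeld and Xie (2013) and O'Donnell and Zhao (2018) bound the distance from a discrete law to the $k$-wise independent laws, and the worst-case cost of testing this property. We borrow their device of mixing in a correcting law. Their general bounds grow with the dimension. For a chain of $R$ signs with neighbouring correlations $\theta$, the bound of O'Donnell and Zhao is of order $\theta\sqrt R$. We need corrections whose weight does not grow in this way, and we need the sharp constant in that weight.

In Section \ref{sec:methods} we set up the problem and give the tools. We also show that the null limit stated by Kappara et al.\ (2023) can fail under pairwise independence alone.

In Section \ref{sec:stationary} we fix $T$ and find the limiting optimal power against every stationary, polynomially mixing field. For Gaussian fields two time points give a consistent test. For finitely valued fields with summable covariances, a short enough time course gives none, however large the map. We also show that ignorance of the alternative costs one time point.

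In Section \ref{sec:gaussian} we let $T$ and the alternative vary with $R$. We obtain the exact optimal power against Gaussian fields with weak, summable correlations when $R/T\to\infty$. We then give finite sample bounds for all well-conditioned correlation matrices. In Section \ref{sec:sar} we apply these results to the SAR and SMA models on maps of bounded degree. There the detection boundary is $T\theta\log(1+R\theta)\asymp1$. Thus, once the regions outnumber the time points, further regions help only logarithmically.

\section{Methods and Materials}\label{sec:methods}
\subsection{The pairwise null}
Let $X^t=(X_1^t,\ldots,X_R^t)$ be the vector observed at time $t$. Throughout, $X^1,\ldots,X^T$ are i.i.d., $T\geq2$, and $\alpha\in(0,1)$ is fixed. Let $\mathcal P_R$ be the set of all pairwise independent laws on $\mathbb R^R$. Their marginals are arbitrary and may differ between regions.

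A test is a measurable function $\varphi$ of the data, with values in $[0,1]$, which gives the probability of rejection. Write $\mu(f)=\int f\,d\mu$. The \textbf{optimal power} against a law $P$ is
\begin{equation}
\beta_T(P):=\sup\big\{P^T(\varphi):\ Q^T(\varphi)\le\alpha\ \text{ for all } Q\in\mathcal P_R\big\}.
\end{equation}
The constant test shows that $\beta_T(P)\ge\alpha$. We write $\gamma$ for the standard normal law, $\TV$ for total variation distance and $\KL$ for relative entropy. Positive constants $c,C$ may change from line to line.

Given proximity weights $w_{ij}$ and Bergsma's correlation $\rho$, Kappara et al.\ (2023) define $S_B=\sum w_{ij}\rho(X_i,X_j)/\sum w_{ij}$ and an estimate $\tilde S_B$. Their Theorem 2 states that, under pairwise independence, the limiting contributions of different pairs are independent. This needs a stronger assumption.

For example, let $X_1,X_2,X_3$ be independent uniform signs and let $X_4=X_1X_2X_3$. Put $w_{12}=w_{21}=w_{34}=w_{43}=1$, and let the other weights be zero. This law is in $\mathcal P_4$. For uniform signs Bergsma's kernel is $xy/2$, so
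\[
T\tilde\rho^{(ij)}=\Big(T^{-1/2}\sum_tX_i^tX_j^t\Big)^2-1+o_P(1).
\]
Since $X_1X_2=X_3X_4$, the limit of $T\tilde S_B$ is $\chi_1^2-1$ and not $\chi_2^2/2-1$. A nominal $5\%$ test has limiting size about $8.3\%$.

\subsection{Domination by a pairwise independent law}
Our upper bounds on power rest on a contamination argument in the spirit of Bahadur and Savage (1956).

\begin{lemma}\label{lem:dom}
If $P'\le\lambda Q$ as measures, for some $Q\in\mathcal P_R$, then
\[
\beta_T(P)\le\alpha\lambda^T+\TV(P^T,P'^T)\le\alpha\lambda^T+\sqrt{T\,\KL(P'\|P)/2}.
\]
\end{lemma}
\begin{proof}
We have $P'^T(\varphi)\le\lambda^TQ^T(\varphi)\le\alpha\lambda^T$. The last bound is Pinsker's inequality.
\end{proof}

The next lemma makes a law exactly pairwise independent, at a cost that does not involve $R$. Subscripts denote marginals.

\begin{lemma}\label{lem:repair}
Suppose $P_{ij}\le(1+b_{ij})P_i\otimes P_j$ for all $i\ne j$, where $b_{ij}=b_{ji}\ge0$ and $\sum_{j\ne i}b_{ij}\le b$ for all $i$. Then $P\le(1+8b)Q$ for some $Q\in\mathcal P_R$ with the same one-dimensional marginals as $P$.
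\end{lemma}
\begin{proof}
We may take $b>0$. If $b_{ij}=0$, then $P_{ij}=P_i\otimes P_j$. Mark each pair $\{i,j\}$ independently with probability $b_{ij}/(4b)$. Let $\mathcal M$ consist of the marked pairs that meet no other marked pair. By the union bound, $\{i,j\}\in\mathcal M$ with probability $\pi_{ij}\ge b_{ij}/(8b)$. Therefore, whenever $\pi_{ij}>0$,
\[
P_i\otimes P_j-\frac{P_{ij}-P_i\otimes P_j}{8b\pi_{ij}}
\]
is a probability measure with marginals $P_i$ and $P_j$. Given $\mathcal M$, draw each pair in $\mathcal M$ from this law and each remaining coordinate from $P_i$, all independently. The resulting law $G$ has
\[
G_{ij}=P_i\otimes P_j-(P_{ij}-P_i\otimes P_j)/(8b).
\]
Take $Q=(P+8bG)/(1+8b)$.
\end{proof}

The same construction works on $\mathbb Z^d$. It gives a stationary $Q$ when $P$ and $(b_{ij})$ are translation invariant.

\subsection{Weakly interacting fields}
Suppose $\mu$ has a density with respect to $\gamma^R$. We then also write $\mu_i$ and $\mu_{ij}$ for its marginal densities with respect to $\gamma$ and $\gamma^2$. Put
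\[
c^\mu_{ij}(x,y):=\mu_{ij}(x,y)-\mu_i(x)\mu_j(y),\qquad \row{f}:=\max_i\sum_{j\ne i}\|f_{ij}\|_\infty .
\]

We use Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) in the following form. Let $\nu,\nu'$ be laws on a finite product of real lines. Suppose that changing coordinate $l$ moves the conditional law of coordinate $k$ under $\nu$ by at most $\mathsf c_{kl}$ in total variation, and that $\max_k\sum_l\mathsf c_{kl}<1$. Suppose that the conditional laws of coordinate $l$ under $\nu$ and $\nu'$ always differ by at most $\mathsf b_l$. Then, for bounded $f$ with oscillation $\mathrm{osc}_k(f)$ in coordinate $k$,
\begin{equation}\label{eq:dob}
|\nu(f)-\nu'(f)|\le\sum_{k,l}\mathrm{osc}_k(f)\,[(I-\mathsf c)^{-1}]_{kl}\,\mathsf b_l .
\end{equation}

\begin{lemma}\label{lem:gibbs}
Let $a=(a_{ij})$ be symmetric and nonnegative, with row sums at most one. For $i\ne j$, let $V_{ij}(x,y)=V_{ji}(y,x)$ satisfy
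\[
|V_{ij}|\le Ma_{ij},\qquad \sup_x\int|V_{ij}(x,y)|\,\gamma(dy)\le\delta a_{ij}.
\]
Let $\mu$ have $\gamma^R$-density proportional to $\exp\sum_{i<j}V_{ij}(x_i,x_j)$. There are $\delta_0>0$ and $C$, depending only on $M$, such that for $\delta\le\delta_0$,
\[
\max_i\|\mu_i-1\|_\infty\le C\delta,\qquad \row{c^\mu-(e^V-1)}\le C\delta .
\]
\end{lemma}
\begin{proof}
For a set $\mathcal S$ of regions, let $\mu^{\mathcal S}$ be the law on $\mathbb R^{\mathcal S}$ defined by the interactions within $\mathcal S$. Its one-site conditional densities, and hence its one-site marginal densities, are at most $e^{2M}$. For $i\notin\mathcal S$ put $f_{i,x}=\exp\sum_{k\in\mathcal S}V_{ik}(x,x_k)$. Since $|f_{i,x}-1|\le e^M\sum_k|V_{ik}(x,x_k)|$, we have $\mu^{\mathcal S}(f_{i,x})=1+O(\delta)$. For $\mathcal S=\{i\}^c$ this quantity is proportional to $\mu_i(x)$. This proves the first bound.

Now take $\mathcal S=\{i,j\}^c$ and $\nu=\mu^{\mathcal S}$. Let $\nu^y$ have $\nu$-density proportional to $f_{j,y}$. Then
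\[
\mu_{ij}(x,y)\propto e^{V_{ij}(x,y)}\,\nu(f_{j,y})\,\nu^y(f_{i,x}).
\]
Adding a bounded function to a bounded log-density moves the law, in total variation, by at most $C$ times the $L^1(\gamma)$ norm of that function. So \eqref{eq:dob} applies to $\nu$ and $\nu^y$, with $\mathsf c_{kl}=C\delta a_{kl}$, $\mathsf b_l=C\delta a_{jl}$ and $\mathrm{osc}_k(f_{i,x})\le Ca_{ik}$. It gives $\nu^y(f_{i,x})=\nu(f_{i,x})+O(t_{ij})$, where
\[
t:=\delta\{a+a(I-C\delta a)^{-1}a\}
\]
has row sums at most $3\delta$ when $\delta_0$ is small. Thus
\[
\mu_{ij}(x,y)=Z^{-1}e^{V_{ij}(x,y)}u(x)v(y)\{1+O(t_{ij})\}
\]
for a constant $Z$ and probability densities $u,v\le C$. The integral of $|e^{V_{ij}}-1|$ in either variable is $O(\delta a_{ij})$. Integrating the last display therefore shows that $Z$, $\mu_i/u$ and $\mu_j/v$ are all $1+O(t_{ij})$. Hence
\[
c^\mu_{ij}=(e^{V_{ij}}-1)\mu_i\mu_j+O(t_{ij})=e^{V_{ij}}-1+O(t_{ij}).\qedhere
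\]
\end{proof}

We also need a standard Gaussian variance bound.

\begin{lemma}\label{lem:var}
Let $Y_1,Y_2,\ldots$ be disjoint blocks of a centred Gaussian vector whose covariance matrix has eigenvalues in $[1/2,2]$. Then $\BV(\sum_ef_e(Y_e))\le4\sum_e\BV(f_e(Y_e))$ for bounded $f_e$.
\end{lemma}
\begin{proof}
After standardizing each block, the joint covariance matrix is at most $4I$. So $Y_e$ is a function of $\Pi_eZ$, where $Z$ is standard normal and the $\Pi_e$ are orthogonal projections with $\sum_e\Pi_e\preceq4I$. For $q\geq1$, the Hermite component of $f_e(Y_e)$ of degree $q$ is a tensor $v_e$ in the range of $\Pi_e^{\otimes q}$. Since $\sum_e\Pi_e^{\otimes q}\preceq\sum_e\Pi_e\otimes I\preceq4I$, we get $\|\sum_ev_e\|^2\le4\sum_e\|v_e\|^2$. Now sum over $q$.
\end{proof}

The tests below are products of nonnegative variables with null mean one, that is, of e-variables (Gr\"unwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025). We randomize as in Ramdas and Manole (2023), and remove a nuisance parameter by a confidence bound as in Berger and Boos (1994). The fact specific to our problem is that \textit{statistics which join two different time points are concentrated under pairwise independence alone}.

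\section{Optimal power against stationary fields}\label{sec:stationary}
Let $P$ be the law of a stationary real-valued field on $\mathbb Z^d$ with marginal $F$. The regions are the points of $D_n=\{1,\ldots,n\}^d$, so that $R=n^d$. Let $P^{(n)}$ be the restriction of $P$ to $D_n$. We call $P$ \textit{polynomially mixing} if, for some $C,a>0$,
\begin{equation}\label{eq:mix}
|\mathrm{Cov}(f(X_i,X_j),f'(X_k,X_l))|\le C\,\mathrm{dist}(\{i,j\},\{k,l\})^{-a}
\end{equation}
for all sites and all measurable $|f|,|f'|\le1$. Define
\begin{equation}
\Lambda(P):=\inf\{\lambda:\ P\le\lambda Q \text{ for a stationary pairwise independent } Q \text{ with marginal } F\},
\end{equation}
with $\inf\emptyset=\infty$. Let $L_v$ be the density of $(X_0,X_v)$ with respect to $F\otimes F$, and put $\|L_v\|_\infty=\infty$ if there is none. The definition and Lemma \ref{lem:repair} give
\begin{equation}\label{eq:Lambda}
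\sup_{v\ne0}\|L_v\|_\infty\ \le\ \Lambda(P)\ \le\ 1+8\sum_{v\ne0}(\|L_v\|_\infty-1).
\end{equation}
In particular $\Lambda(P)=1$ exactly when $P$ is pairwise independent.

\begin{theorem}\label{thm:stationary}
Fix $T\ge2$ and let $n\to\infty$.

\noindent(a) For every stationary, polynomially mixing $P$,
\[
\beta_T(P^{(n)})\longrightarrow\min\{1,\alpha\Lambda(P)^T\}.
\]
Moreover $\beta_T(P^{(n)})\le\alpha\Lambda(P)^T$ for every $n$.

\noindent(b) There is one sequence of tests, each of level $\alpha$ over $\mathcal P_R$, whose power against every such $P$ tends to $\min\{1,\alpha\Lambda(P)^{T-1}\}$.

\noindent(c) For each integer $m\ge2$ there are $m$ such fields, all with $\Lambda=m$, such that every level $\alpha$ test has power at most $\alpha m^{T-1}$ against at least one of them.
\end{theorem}

\begin{proof}
The upper bound in (a) follows from Lemma \ref{lem:dom}. For the rest, apply a fixed increasing bijection from $\mathbb R$ to $(0,1)$ to all observations. Let $F^\infty$ be the i.i.d.\ field with marginal $F$.

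\textit{Step 1: duality.} The argument is of the kind used in realizability problems (Kuna, Lebowitz and Speer, 2011). Let $\mathcal V$ be the linear space of finite sums
\[
g(x)=\sum_{v\ne0}g_v(x_0,x_v),\qquad x\in[0,1]^{\mathbb Z^d},
\]
with continuous $g_v$. Let $\underline g$ be the infimum of $\nu(g)$ over stationary laws $\nu$. Let $\mathcal G$ be the countable set of those $g$ for which $\underline g>0$ and all $g_v$ are polynomials with rational coefficients. We claim that
\begin{equation}\label{eq:dual}
\Lambda(P)=\sup_{g\in\mathcal G}\frac{P(g)}{F^\infty(g)}.
\end{equation}
If $P\le\lambda Q$ as in the definition of $\Lambda$, then $\lambda Q-P$ is a nonnegative stationary measure. Hence $P(g)\le\lambda Q(g)=\lambda F^\infty(g)$ for $g\in\mathcal G$.

Conversely, let $\lambda$ exceed the supremum, so that $\lambda>1$. The linear functional $\Phi=(\lambda F^\infty-P)/(\lambda-1)$ is positive on $\mathcal G$, and $\Phi(1)=1$. For $g\in\mathcal V$ and $\epsilon>0$, the function $g-\underline g+\epsilon$ is a uniform limit of members of $\mathcal G$. So $\Phi(g)\ge\underline g$. The stationary laws form a weakly compact convex set. By the Hahn--Banach theorem, some stationary law $G$ therefore agrees with $\Phi$ on $\mathcal V$. Then $Q=(P+(\lambda-1)G)/\lambda$ agrees with $F^\infty$ on $\mathcal V$. It is thus pairwise independent with marginal $F$, and $P\le\lambda Q$. This proves \eqref{eq:dual}.

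\textit{Step 2: the tests.} Fix a polynomial representation of each $g\in\mathcal G$ and put
\[
U_g(x,y):=\frac1R\sum_v\ \sum_{i:\ i,\,i+v\in D_n}g_v(x_i,y_{i+v}).
\]
Let $C_g\geq1/\underline g$ be large enough to bound the constants below that depend only on $g$. Extend $x\in[0,1]^{D_n}$ periodically and shift it uniformly at random. This gives a stationary law, so $U_g(x,x)\ge\underline g-C_g/n$.

Let the data come from any $Q\in\mathcal P_R$. Then $U_g(X^1,X^1)$ and $U_g(X^1,X^2)$ have the same mean $m_g$. For fixed $v$, the vectors $(X^1_i,X^2_{i+v})$ are pairwise independent as $i$ varies. Hence $\BV(U_g(X^1,X^2))\le C_g/R$.

Let finite sets $\mathcal G_n$ increase to $\mathcal G$ so slowly that $|\mathcal G_n|\le\log n$ and, for all $g\in\mathcal G_n$, we have $C_g\le\log n$ and $\min_xU_g(x,x)>0$. Put
\[
\bar m_g:=U_g(X^1,X^2)+R^{-1/4},\qquad \eta_n:=R^{-1/2}\log^2n .
\]
By Chebyshev's inequality, with probability at least $1-\eta_n$ we have $\bar m_g\ge m_g$ for all $g\in\mathcal G_n$.

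Let $\hat F$ be the empirical law of the coordinates of $X^1$. Let $\hat g$ maximize $U_g(X^1,X^1)/\hat F^\infty(g)$ over $\mathcal G_n$. For $g\in\mathcal G_n$ define
\[
\varphi_g=\min\Big\{1,(\alpha-\eta_n)\prod_{t=1}^T\frac{U_g(X^t,X^t)}{\bar m_g}\Big\},\qquad
\hat\varphi=\min\Big\{1,(\alpha-\eta_n)\prod_{t=2}^T\frac{U_{\hat g}(X^t,X^t)}{\bar m_{\hat g}}\Big\}.
\]
A test is taken to be zero if its denominator is not positive, if $\eta_n\ge\alpha$, or if $\mathcal G_n$ is empty. On the event above, replacing $\bar m$ by $m$ can only increase the products. After this replacement each product has mean one; for $\hat\varphi$, condition on $X^1$ first. So both tests have level $\alpha$.

\textit{Step 3: power.} We may take $a\le1/2$ in \eqref{eq:mix}. Under $P$, the variables
\[
U_g(X^t,X^t)-P(g),\qquad U_g(X^1,X^2)-F^\infty(g),\qquad \hat F^\infty(g)-F^\infty(g)
\]
have mean square $O(C_gn^{-a})$. For the first this follows by summing \eqref{eq:mix}. For the other two, first expand each $g_v$ into monomials. So all three are $O_P(n^{-a/4})$ uniformly over $\mathcal G_n$. On $\mathcal G_n$ we also have $F^\infty(g)\geq1/\log n$ and $P(g)\le\log n$. Hence every ratio used in Step 2 equals $P(g)/F^\infty(g)+o_P(1)$, uniformly over $\mathcal G_n$.

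It follows that the power of $\varphi_g$ tends to $\min\{1,\alpha(P(g)/F^\infty(g))^T\}$. With \eqref{eq:dual} this gives (a). It also follows that $P(\hat g)/F^\infty(\hat g)\to\Lambda(P)$ in probability, which gives (b).

\textit{Step 4: proof of (c).} Let $Z_i$ be i.i.d.\ uniform on $\mathbb Z_m$, and let $e$ be a unit coordinate vector. For $k\in\mathbb Z_m$, let $P_k$ be the law of the field $X_i=(Z_i,Z_{i+e}+k)$, coded by real numbers. It has finite range of dependence, and $\|L_e\|_\infty=m$. The mixture $Q=m^{-1}\sum_kP_k$ is pairwise independent with the same marginal. So $\Lambda(P_k)=m$. Finally $Q^T\ge m^{-T}\sum_kP_k^T$, so the $m$ powers of a level $\alpha$ test add up to at most $\alpha m^T$.
\end{proof}

Consider two special cases among polynomially mixing fields. A Gaussian field with a nonzero correlation has $\Lambda=\infty$ by \eqref{eq:Lambda}. So two time points give a consistent test. Now suppose the field takes finitely many values, and the covariances of their indicators are absolutely summable. Then $\Lambda<\infty$. No consistent test exists unless $T\log\Lambda\ge\log(1/\alpha)$.

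\section{Optimal power against Gaussian fields}\label{sec:gaussian}
In this section $P=N(0,\Sigma)$, where $\Sigma=I+\Delta$ is a correlation matrix and $\Delta=(r_{ij})$ has zero diagonal. Changing the location or scale of a coordinate does not affect $\beta_T$.

\subsection{A join count test}
Let $\mathcal M$ be a set of disjoint pairs $(i,j)$ of regions. Let $u\in\mathbb R$, $0<\eta<\alpha$ and $n=\lfloor T/2\rfloor$. Define
\[
U(x,y):=\sum_{(i,j)\in\mathcal M}\mathbf 1\{x_i>u,\ y_j>u\},\qquad \hat m:=\frac1n\sum_{q=1}^nU(X^{2q-1},X^{2q}).
\]
Thus $U(X^t,X^t)$ is a join count, and $\hat m$ estimates its null mean from different time points. Put
\begin{equation}\label{eq:join}
\bar m:=\big(\hat m^{1/2}+(n\eta)^{-1/2}\big)^2,\qquad
\varphi:=\min\Big\{1,(\alpha-\eta)\prod_{t=1}^T\frac{U(X^t,X^t)}{\bar m}\Big\}.
\end{equation}

This test has level $\alpha$ over $\mathcal P_R$, for all $R$ and $T$. Indeed, under a null law $U(X^1,X^1)$ and $U(X^1,X^2)$ have the same mean $m$. If $m=0$, then $\varphi=0$ almost surely. Otherwise, note that the indicators in $U(X^1,X^2)$ are pairwise independent, so $\BV(\hat m)\le m/n$. The event $\bar m<m$ implies $m-\hat m>\sqrt{m/(n\eta)}$, and so has probability at most $\eta$. Off this event, $\varphi$ is at most $(\alpha-\eta)\prod_t\{U(X^t,X^t)/m\}$, which has mean $\alpha-\eta$.

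\subsection{The exact optimal power for short time courses}
Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the ordered values of $|r_{ij}|$, $i<j$, followed by zeros. Define
\begin{equation}
s:=\max_i\sum_j|r_{ij}|,\qquad \ell:=\log(R/T),\qquad H:=T\max_{k\ge T}\,r_{(k)}\log(k/T).
\end{equation}

\begin{theorem}\label{thm:sharp}
Consider a sequence of problems with $T\ge2$, $R/T\to\infty$ and $Ts\ell=O(1+H)$. Then
\[
\beta_T(P)=\min\{1,\alpha e^H\}+o(1).
\]
\end{theorem}

\begin{proof}
By passing to subsequences we may assume that $H\to H_0\in[0,\infty]$. Suppose $H_0=\infty$. Add independent noise to each coordinate and rescale, so that $\Delta$ becomes $\Delta\log(1/\alpha)/H$. This operation preserves $\mathcal P_R$, so it cannot increase $\beta_T$. The new problem has $H=\log(1/\alpha)$ and $Ts\ell=O(1)$, and its optimal power is claimed to tend to one. It is therefore enough to treat $H_0<\infty$. Put
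\[
h:=H/T=O(1/T),\qquad \omega:=1/(T\ell).
\]
Then $s\le C\omega\to0$. Fix $\eta\in(0,\alpha)$. Constants may depend on $\eta$.

\textit{Step 1: the join count test attains the bound.} We may assume $H_0>0$. Let $k$ attain the maximum in $H$, and put $r=r_{(k)}$ and $L=\log(k/T)$. Then $rL=h\asymp1/T$. Since $r\le C\omega$, we have $L\ge c\ell$. Since $kr\le Rs$, we have $e^L/L=kr/H\le Ce^\ell$, and so $L\le2\ell$ eventually. Hence $r\ge c\omega$.

The graph formed by the $k$ most strongly correlated pairs thus has degree at most $s/r\le C$. So it contains a set $\mathcal M$ of at least $ck$ disjoint pairs. After changing signs of coordinates, $r_{ij}\ge r$ on $\mathcal M$. We use \eqref{eq:join} with $u=\sqrt{(1-\eta)L}$.

Let $p=\gamma((u,\infty))\ge ce^{-u^2/2}/u$. Under $P$, the mean of $\hat m$ is
\[
m_0=|\mathcal M|p^2\ge cTe^{\eta L}/L,\qquad\text{so that}\qquad m_0/T\to\infty .
\]
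The logarithm of the $\gamma^2$-density of $(X_i,X_j)$ is
\begin{equation}\label{eq:biv}
-\frac12\log(1-r_{ij}^2)+\frac{2r_{ij}xy-r_{ij}^2(x^2+y^2)}{2(1-r_{ij}^2)}.
\end{equation}
Apply Jensen's inequality under $\gamma^2$ conditioned on $\{x>u,y>u\}$. For $(i,j)\in\mathcal M$ it gives
\[
P(X_i>u,X_j>u)\ge p^2\exp(r_{ij}u^2-Cr_{ij}^2u^2).
\]
As $\omega^2\ell=o(1/T)$, the mean $m_1$ of $U(X^t,X^t)$ satisfies
\[
(m_1/m_0)^T\ge\exp\{(1-\eta)H-o(1)\}.
\]
Lemma \ref{lem:var} gives $\BV(U(X^t,X^t))\le4m_1$ and $\BV(\hat m)\le4m_0/n$. So $\prod_t\{U(X^t,X^t)/m_1\}$ has mean one and second moment at most $(1+4/m_1)^T\to1$. Also
\[
\bar m/m_0=1+O_P((Tm_0)^{-1/2})=1+o_P(1/T).
\]
Hence
\begin{equation}\label{eq:low}
\liminf\beta_T(P)\ge\min\{1,(\alpha-\eta)e^{(1-\eta)H_0}\}.
\end{equation}

\textit{Step 2: switching off the interaction at extreme values.} We now allow $H_0=0$ again. Rescale the coordinates so that the precision matrix is $I-J$, where $J$ has zero diagonal. The Neumann series for $\Sigma^{-1}$ shows that
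\[
\sum_j|J_{ij}|\le C\omega,\qquad |J_{ij}-r_{ij}|\le C\omega^2 .
\]
The $\gamma^R$-density of $P$ is now proportional to $\exp\sum_{i<j}J_{ij}x_ix_j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Put
\[
z_{ij}:=\min\Big\{2\ell,\frac{h+\eta/T}{|r_{ij}|}\Big\},\qquad
V_{ij}(x,y):=J_{ij}\,xy\,\chi\Big(\frac{x^2+y^2}2-z_{ij}\Big).
\]
For all large $R$,
\begin{equation}\label{eq:V}
|V_{ij}|\le\min\{2\ell|J_{ij}|,\ h+2\eta/T\},\qquad
\sup_x\int|V_{ij}(x,y)|\,\gamma(dy)\le2\sqrt\ell\,|J_{ij}|.
\end{equation}
Let $P'$ have $\gamma^R$-density proportional to $\exp\sum_{i<j}V_{ij}$. Lemma \ref{lem:gibbs} applies with $a_{ij}=|J_{ij}|/(C\omega)$, $M=O(1)$ and $\delta=O(1/(T\sqrt\ell))$. Therefore
\begin{equation}\label{eq:Pprime}
\max_i\|P_i'-1\|_\infty+\row{c^{P'}-(e^V-1)}\le\frac C{T\sqrt\ell}.
\end{equation}
In particular $P'_{ij}\le C$.

We claim that $T\,\KL(P'\|P)\to0$. The covariance matrix of $P$ is at most $2I$. So the Gaussian logarithmic Sobolev inequality (Bakry, Gentil and Ledoux, 2014) gives
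\[
\KL(P'\|P)\le P'\big(|\nabla\log(dP'/dP)|^2\big).
\]
Up to a constant, $\log(dP'/dP)=-\sum_{i<j}J_{ij}\xi_{ij}(x_i,x_j)$, where $\xi_{ij}=xy\{1-\chi((x^2+y^2)/2-z_{ij})\}$. The gradient of $\xi_{ij}$ is bounded by $C(1+x^2+y^2)^{3/2}$, and it vanishes when $(x^2+y^2)/2<z_{ij}-1$. Under $\gamma^2$, the variable $(x^2+y^2)/2$ is standard exponential. Hence $\gamma^2(|\nabla\xi_{ij}|^2)\le C\ell^3e^{-z_{ij}}$. The Cauchy--Schwarz inequality in each row now gives
\begin{equation}\label{eq:KL}
\KL(P'\|P)\le C\omega\ell^3\sum_{i<j}|J_{ij}|e^{-z_{ij}}.
\end{equation}

The pairs with $z_{ij}=2\ell$ contribute at most $CR\omega e^{-2\ell}=CT\omega e^{-\ell}$ to this sum. The other pairs have $|r_{ij}|\ge\eta\omega/2$, so there are at most $CR$ of them. They are the most strongly correlated pairs. By the definition of $h$, the $k$th of them has
\[
z_{ij}=\frac h{r_{(k)}}+\frac\eta{Tr_{(k)}}\ge\max\{0,\log(k/T)\}+c\ell .
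\]
Their contribution is at most
\[
C\omega e^{-c\ell}\sum_{k\le CR}\min\{1,T/k\}\le CT\omega\ell e^{-c\ell}.
\]
Thus \eqref{eq:KL} gives $T\,\KL(P'\|P)\le C\ell^2e^{-c\ell}\to0$.

\textit{Step 3: a correcting field of the right weight.} Put
\[
\lambda:=e^{h+3\eta/T}-1\asymp1/T,\qquad f_{ij}:=-(e^{V_{ij}}-1)/\lambda .
\]
By \eqref{eq:V}, $1+f_{ij}\ge\eta/(T\lambda)\ge c$. So both $|f_{ij}|$ and $|\log(1+f_{ij})|$ are at most $CT|V_{ij}|$, and $\row f\le C$.

Let $G$ have $\gamma^R$-density proportional to $\prod_{i<j}(1+f_{ij})$. Lemma \ref{lem:gibbs} applies with $M=O(1)$ and $\delta=O(\ell^{-1/2})$, and gives
\begin{equation}\label{eq:G}
\max_i\|G_i-1\|_\infty+\row{c^G-f}\le C\ell^{-1/2}.
\end{equation}

Before mixing we must make the marginals agree exactly. By \eqref{eq:Pprime} and \eqref{eq:G}, there is $\zeta\asymp\ell^{-1/2}$ with $(1-\zeta)G_i\le P_i'$ for all $i$. Draw from $G$. Then, independently for each $i$ and with probability $\zeta$, replace coordinate $i$ by a fresh draw from the density $(P_i'-(1-\zeta)G_i)/\zeta$. The resulting law $G'$ has $G_i'=P_i'$ and $c^{G'}=(1-\zeta)^2c^G$.

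Let $P''=(P'+\lambda G')/(1+\lambda)$. Since the marginals agree, $c^{P''}=(c^{P'}+\lambda c^{G'})/(1+\lambda)$. The leading terms $e^V-1$ and $\lambda f$ cancel, and so
\[
\row{c^{P''}}\le C/(T\sqrt\ell).
\]
The marginal densities of $P''$ are at least $1/2$. So Lemma \ref{lem:repair} applies to $P''$ with $b=o(1/T)$. It yields $Q\in\mathcal P_R$ with $P'\le(1+\lambda)(1+8b)Q$. By Lemma \ref{lem:dom} and Step 2,
\[
\limsup\beta_T(P)\le\alpha e^{H_0+3\eta}.
\]
Combine this with \eqref{eq:low} and let $\eta\downarrow0$.
\end{proof}

\subsection{General correlation matrices}
We now drop all assumptions on sparsity and on $R/T$. For a symmetric matrix $\Delta$ with zero diagonal, define
\begin{equation}
K(\Delta):=\min\big\{\|A\|_F^2+\lambda_{\max}(\Delta-A):\ A\text{ symmetric with zero diagonal}\big\}.
\end{equation}
This is a semidefinite program, and both terms are nonnegative.

\begin{theorem}\label{thm:general}
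Suppose the eigenvalues of $\Sigma\ne I$ lie in $[1/\Gamma,\Gamma]$, and put $K=K(\Delta)$. There are $c,C>0$, depending only on $\Gamma$, such that for all $R,T\ge2$,
\[
1-\alpha^{-1/2}e^{-cTK}\ \le\ \beta_T(P)\ \le\ \alpha+C\sqrt{TK}\,\log(2+R/K).
\]
The lower bound is achieved by a nonrandomized test that uses only the ranks within each time course.
\end{theorem}

\begin{proof}
We shall twice use the following fact. If $E$ has zero diagonal and $-aI\preceq E\preceq\epsilon I$, then
\begin{equation}\label{eq:rows}
|E_{ij}|\le\epsilon,\qquad \sum_jE_{ij}^2\le a\epsilon .
\end{equation}
The first bound comes from the $2\times2$ principal submatrices. The second comes from the diagonal of $(aI+E)(\epsilon I-E)\succeq0$.

\textit{Upper bound.} Let $u^2=8\log(2+R/K)$, so that $Re^{-u^2/8}\le K$. We may assume that $TKu^4$ is below a small constant, since otherwise there is nothing to prove. Let $A$ be a minimizer, and write $\Delta'=\Delta-A=(r'_{ij})$. Then $\|A\|_F^2\le K$, so $I+\Delta'\succeq I/(2\Gamma)$ and $\KL(N(0,I+\Delta')\|P)\le CK$. By \eqref{eq:rows}, $|r'_{ij}|\le K$ and $\sum_j(r'_{ij})^2\le K$.

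Let $\gamma_u$ be $\gamma$ conditioned on $[-u,u]$. Draw from $N(0,I+\Delta')$, and replace each coordinate outside $[-u,u]$ by an independent draw from $\gamma_u$. The resulting law $P'$ has marginals $\gamma_u$, and is within $2K$ of $N(0,I+\Delta')$ in total variation. Given that one coordinate equals $x\in[-u,u]$, another is replaced with probability at most $2e^{-u^2/8}$. So, by \eqref{eq:biv}, the pair densities of $P'$ with respect to $\gamma_u^2$ are
\[
1+r'_{ij}xy+O\big((r'_{ij})^2u^4+e^{-u^2/8}\big).
\]

We cancel the linear term by truncated Gaussian rounding, as in Charikar and Wirth (2004). The matrix $I-\Delta'/K$ is a correlation matrix. Let $Z\sim N(0,I-\Delta'/K)$ and $\bar Z_i=Z_i\mathbf 1\{|Z_i|\le u\}$. Given $Z$, draw independent coordinates with $\gamma_u$-densities $1+x\bar Z_i/u^2$. This law $G$ has marginals $\gamma_u$ and pair densities
\[
1+xy\,\BE(\bar Z_i\bar Z_j)/u^4=1-r'_{ij}xy/(Ku^4)+O(e^{-u^2/8}).
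\]
Lemma \ref{lem:repair} applies to $(P'+Ku^4G)/(1+Ku^4)$ with $b=O(Ku^4)$. Hence $P'\le(1+CKu^4)Q$ for some $Q\in\mathcal P_R$. Lemma \ref{lem:dom} and Pinsker's inequality give
\[
\beta_T(P)\le\alpha e^{CTKu^4}+C\sqrt{TK}+2TK,
\]
which implies the upper bound.

\textit{Lower bound.} For $q\le\lfloor T/2\rfloor$, let $Y_i^q=\mathrm{sign}(X_i^{2q-1}-X_i^{2q})$, with $\mathrm{sign}(0)=0$. Under any null law, $\BE Y_i^qY_j^q=0$ for $i\ne j$. Under $P$, the vector $Y^q$ is distributed as the signs of a $N(0,\Sigma)$ vector. Its covariance matrix is $I+\tau$, where $\tau_{ij}=(2/\pi)\arcsin r_{ij}$. This matrix is a convex combination of Schur powers of $\Sigma$, so $0\preceq I+\tau\preceq\Gamma I$.

We first show that $K(\Delta)\le CK(\tau)$. We have $\Delta=(\pi/2)\tau+E$ with $|E_{ij}|\le\tau_{ij}^2$. Let $A$ be a minimizer for $\tau$, and put $\tau'=\tau-A$. Since $\|A\|_F^2\le K(\tau)\le\Gamma$, we have $\tau'\succeq-CI$. So \eqref{eq:rows} gives $\sum_j(\tau'_{ij})^2\le CK(\tau)$. Split $E$ into symmetric parts $E'+E''$ with $|E'_{ij}|\le2A_{ij}^2$ and $|E''_{ij}|\le2(\tau'_{ij})^2$. Then $\|E'\|_F^2$ and $\lambda_{\max}(E'')$ are both at most $CK(\tau)$. Using $(\pi/2)A+E'$ in the definition of $K(\Delta)$ proves the claim.

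Write $B^\circ$ for the off-diagonal part of a matrix $B$. By the minimax theorem,
\[
K(\tau)=\max\big\{\langle B^\circ,\tau\rangle-\|B^\circ\|_F^2/4:\ B\succeq0,\ \mathrm{tr}B=1\big\}.
\]
Let $B$ be a maximizer. Put $\mu=\langle B^\circ,\tau\rangle$ and $S_q=(Y^q)^\top B^\circ Y^q$. Then $K(\tau)\le\mu\le\Gamma$ and $\|B^\circ\|_F^2\le4\mu$. Also $S_q\ge-\mathrm{tr}B=-1$. The mean of $S_q$ is zero under the null and $\mu$ under $P$.

Next we show that, under $P$ and for any symmetric $B^\circ$ with zero diagonal,
\begin{equation}\label{eq:quad}
\BV(S_q)\le C\|B^\circ\|_F^2 .
\end{equation}
Write a $N(0,\Sigma)$ vector as $\Xi$ plus independent $N(0,I/\Gamma)$ noise. Given $\Xi$, the signs are independent with means $v_i=f(\Xi_i)$, where $f$ is odd and $C$-Lipschitz. Thus $S_q$ has conditional mean $v^\top B^\circ v$, and conditional variance at most $2\|B^\circ\|_F^2+4|B^\circ v|^2$. The Gaussian Poincar\'e inequality gives $\BV(v^\top B^\circ v)\le C\,\BE|B^\circ v|^2$. Applied to each coordinate of $B^\circ v$, it also gives $\BE|B^\circ v|^2\le C\|B^\circ\|_F^2$. This proves \eqref{eq:quad}.

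It follows that $\BE S_q^2\le C\mu$ under $P$. For $x\ge-1/2$ we have $(1+x)^{-1/2}\le1-x/2+x^2$. So there is $\epsilon\in(0,1/2]$, depending only on $\Gamma$, with
\[
\BE(1+\epsilon S_q)^{-1/2}\le1-\epsilon\mu/4 .
\]
Reject when $\prod_q(1+\epsilon S_q)\ge1/\alpha$. By Markov's inequality, this test has level $\alpha$. Under $P$ it fails to reject with probability at most $\alpha^{-1/2}\exp(-\lfloor T/2\rfloor\epsilon\mu/4)$.
\end{proof}

So the number of time points needed for a given power in $(\alpha,1)$ lies between constant multiples of $1/\{K\log^2(2+R/K)\}$ and $1/K$. The criterion treats the two ends of the spectrum differently. Suppose all correlations equal $-r/(R-1)$ for a fixed $r\in(0,1)$, as happens when part of a common time effect is subtracted. Then $\|\Delta\|_F$ stays bounded away from zero, but $K\le r/(R-1)$. Refuting pairwise independence takes at least of order $R/\log^2R$ time points.

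\section{SAR and SMA dependence}\label{sec:sar}
Let $W$ be the row-standardized adjacency matrix of a map in which every region has between $1$ and $D$ neighbours. Let $P_\theta$ be the law of either
\[
X=(I+\theta W)\varepsilon\quad\text{(SMA)}\qquad\text{or}\qquad X=(I-\theta W)^{-1}\varepsilon\quad\text{(SAR)},
\]
where $\varepsilon\sim N(0,I)$. We fix $D$ and $\theta_0<1$, and allow $R$, $T\geq2$ and $\theta\in[0,\theta_0]$ to vary.

\begin{corollary}\label{cor:sar}
(a) If $T\theta\log(1+R\theta)\to0$, then $\beta_T(P_\theta)\to\alpha$. If $T\theta\log(1+R\theta)\to\infty$, then $\beta_T(P_\theta)\to1$.

\noindent(b) Let $R/T\to\infty$. If the regions are arranged in a line, then
\[
\beta_T(P_\theta)=\min\{1,\alpha(R/T)^{T\theta}\}+o(1).
\]
On a square grid with nearest neighbour adjacency, the same holds with exponent $T\theta/2$.
\end{corollary}

\begin{proof}
The matrix $W$ is reversible with respect to the degrees. So every power of $W$ has row sums one and column sums at most $D$. Consequently $\Sigma$ has eigenvalues in a fixed interval $[1/\Gamma,\Gamma]$, and
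\begin{equation}\label{eq:expand}
\Delta=\theta(W+W^\top)+E,\qquad \max_i\sum_j|E_{ij}|\le C\theta^2 .
\end{equation}
All terms in the power series of the covariance matrix are nonnegative. Hence $r_{ij}\ge c\theta$ for each of the at least $R/2$ neighbouring pairs, while $s\le C\theta$.

(a) By passing to subsequences, either $R/T\to\infty$ or $R/T$ is bounded. In the first case $H\asymp T\theta\ell$, and Theorem \ref{thm:sharp} applies. Moreover $\log(1+R\theta)\sim\ell$ whenever $T\theta\asymp1/\ell$. By monotonicity in $\theta$, the two hypotheses imply $T\theta\ell\to0$ and $T\theta\ell\to\infty$, respectively.

In the second case, the first hypothesis implies $TR\theta^2\to0$. Then $T\,\KL(N(0,I)\|N(0,\Sigma))\to0$, and Lemma \ref{lem:dom} applies with $\lambda=1$. The second hypothesis implies $T\min\{\theta,R\theta^2\}\to\infty$. For any $A$ with zero diagonal, $\lambda_{\max}(\Delta-A)\ge|r_{ij}-A_{ij}|$. So either this eigenvalue is at least $c\theta/2$, or $|A_{ij}|\ge c\theta/2$ for all neighbouring pairs. Thus $K\ge c\min\{\theta,R\theta^2\}$, and Theorem \ref{thm:general} applies.

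(b) If $\theta$ stays away from zero, both sides tend to one. So let $\theta\to0$. By \eqref{eq:expand}, pairs that are not neighbours contribute only $O(T\theta^2\ell)$ to $H$. On the line, $w_{ij}+w_{ji}=1$ for all neighbouring pairs except the two at the ends. Hence $H=(1+o(1))T\theta\ell$.

On the grid, $w_{ij}+w_{ji}=1/2$ except for $O(\sqrt R)$ pairs at the boundary, where it is at most $5/6$. For $k=O(\sqrt R)$ we have $\log(k/T)\le\ell/2+O(1)$. So the boundary pairs do not determine the maximum, and $H=(1+o(1))T\theta\ell/2$. Theorem \ref{thm:sharp} completes the proof.
\end{proof}

For comparison, take mutual independence as the null. The statistic $\sum_q\sum_{i,j}w_{ij}Y_i^qY_j^q$ then has mean zero and variance $O(RT)$. Under $P_\theta$ its mean is at least $cRT\theta$, and its variance is $O(RT)$ by \eqref{eq:quad}. So it detects every $\theta\gg(RT)^{-1/2}$. Now suppose that $R/T\to\infty$ and
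\[
(RT)^{-1/2}\ll\theta\ll\frac1{T\log(R/T)} .
\]
Corollary \ref{cor:sar} holds for every fixed $\alpha<1$. Therefore \textit{any test whose power tends to one in this range has size tending to one over the pairwise independent laws}.

\section{Discussion}
Pairwise and mutual independence lead to detection boundaries of the same order in the SAR and SMA models above when $R=O(T)$. This regime is the relevant one for the 14 districts and 29 months studied by Kappara et al.\ (2023), although their calibration needs more than pairwise independence. For short time courses over many regions the two hypotheses separate. The upper bounds on power hold for all tests, so no recalibration of $\tilde S_B$ can overcome them. They also apply to the weaker null hypothesis that only neighbouring regions are independent.

All our results assume that the observations are i.i.d.\ over time, and we have not treated residuals from a fitted model. The tests keep their level at every sample size. However, the power formulae of Theorems \ref{thm:stationary} and \ref{thm:sharp} are asymptotic, and we have not examined their accuracy for moderate $R$. The threshold of the join count test is chosen using the marginals of the alternative. A poor choice affects its power but not its level.

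Two questions remain. We have not found the exact optimal power when $R/T$ tends to a positive constant. Theorem \ref{thm:sharp} shows that one logarithm is needed in the sample size bounds of Theorem \ref{thm:general}, but we have not decided whether the second is.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
N.~Alon, A.~Andoni, T.~Kaufman, K.~Matulef, R.~Rubinfeld and N.~Xie (2007). Testing $k$-wise and almost $k$-wise independence. \textit{Proc.\ STOC}.

N.~Alon, O.~Goldreich and Y.~Mansour (2003). Almost $k$-wise independence versus $k$-wise independence. \textit{Inform.\ Process.\ Lett.} 88.

R.~R.~Bahadur and L.~J.~Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Ann.\ Math.\ Statist.} 27.

D.~Bakry, I.~Gentil and M.~Ledoux (2014). \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer.

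R.~L.~Berger and D.~D.~Boos (1994). P values maximized over a confidence set for the nuisance parameter. \textit{J.\ Amer.\ Statist.\ Assoc.} 89.

W.~Bergsma (2006). A new correlation coefficient, its orthogonal decomposition and associated tests of independence. arXiv:math/0604627.

T.~T.~Cai and Z.~Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. \textit{Bernoulli} 19.

M.~Charikar and A.~Wirth (2004). Maximizing quadratic programs: extending Grothendieck's inequality. \textit{Proc.\ FOCS}.

M.~Drton, F.~Han and H.~Shi (2020). High-dimensional consistent independence testing with maxima of rank correlations. \textit{Ann.\ Statist.} 48.

R.~C.~Geary (1954). The contiguity ratio and statistical mapping. \textit{The Incorporated Statistician} 5.

H.-O.~Georgii (2011). \textit{Gibbs Measures and Phase Transitions}, second edition. De Gruyter.

P.~Gr\"unwald, R.~de Heide and W.~Koolen (2024). Safe testing. \textit{J.\ R.\ Stat.\ Soc.\ B} 86.

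P.~R.~Hansen, W.~Ploberger and C.~Tong (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

S.~Janson (1988). Some pairwise independent sequences for which the central limit theorem fails. \textit{Stochastics} 23.

D.~Kappara, A.~Bose and M.~Bhattacharjee (2023). Measuring spatial association and testing spatial independence based on short time course data. arXiv:2303.16824.

T.~Kuna, J.~L.~Lebowitz and E.~R.~Speer (2011). Necessary and sufficient conditions for realizability of point processes. \textit{Ann.\ Appl.\ Probab.} 21.

M.~Larsson, A.~Ramdas and J.~Ruf (2025). Testing hypotheses generated by constraints. arXiv:2504.02974.

D.~Leung and M.~Drton (2018). Testing independence in high dimensions with sums of rank correlations. \textit{Ann.\ Statist.} 46.

P.~A.~P.~Moran (1948). The interpretation of statistical maps. \textit{J.\ R.\ Stat.\ Soc.\ B} 10.

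P.~A.~P.~Moran (1950). Notes on continuous stochastic phenomena. \textit{Biometrika} 37.

R.~O'Donnell and Y.~Zhao (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

A.~Ramdas and T.~Manole (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

R.~Rubinfeld and N.~Xie (2013). Robust characterizations of $k$-wise independence over product spaces and related testing results. \textit{Random Structures Algorithms} 43.

J.~R.~Schott (2005). Testing for complete independence in high dimensions. \textit{Biometrika} 92.

S.~Yao, X.~Zhang and X.~Shao (2018). Testing mutual independence in high dimension via distance covariance. \textit{J.\ R.\ Stat.\ Soc.\ B} 80.
\par\endgroup

\end{document}
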